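\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Jd}{J_{\rm dis}}
\newcommand{\Jc}{J_{\rm cen}}

\begin{document}
\title{The Price of Decentralization in Data-Driven Mitigation of Mutating Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Par\'e, Gracy, Sandberg and Johansson proposed two laws that raise the healing rates of a time-varying SIS model in response to accumulated infection data: one reads the whole network, the other only an agent's current contacts. We ask how much more infection the second law permits. For weighted degrees bounded below and infectivity bounded above, we compare the worst-case cumulative infections caused by vanishingly small seeds. As the sampling parameter tends to zero, their ratio converges to a combinatorial invariant $\tau$ of the family of contact graphs. For one undirected graph, $\tau$ is the independence number. Under switching among connected graphs of independence number two on $n$ agents, it can equal $n-1$. For a fixed sampling parameter, the worst case over all families is linear, quadratic or exponential in $\tau$, according as that parameter is below, at or above an explicit threshold. Finally, for a homogeneous supercritical virus and fast enough sampling, every nonzero seed of total size at most one causes cumulative infection of order $n/m$ under the distributed law, on every sequence of connected undirected networks with $m$ equally weighted contacts per agent, itself included.
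\end{abstract}

\section{Introduction}

The response to a new outbreak is usually driven by case counts, because the transmissibility of the virus is not yet known. It then matters who sees the counts. If they are broadcast, a case anywhere is a warning to everyone. If they are shared only between contacts, different parts of a population may each have to suffer an outbreak before they react. In this paper we quantify the difference for susceptible-infected-susceptible (SIS) epidemics on changing networks.

Control of networked SIS models is surveyed in \cite{nowzari}. Healing laws for time-varying networks with known infection rates appear in \cite{gracy}. Our starting point is \cite{pare}, which dispenses with that knowledge. It gives a centralized and a distributed law, and shows that each leads to the healthy state for homogeneous spread over undirected graphs. The two are compared only in a simulation, where the distributed law does slightly worse.

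The closest quantitative results concern continuous-time laws in which an agent reacts only to its own state. Xu et al.\ \cite[Proposition~1]{xu} bound the cumulative infection on time-varying directed graphs by a quantity of order $n^2$; their argument gives order $n$ when each agent's total infectivity is bounded. Walsh et al.\ \cite{walsh} prove eradication with finite limiting gains on static networks. These works do not address what is gained by observing neighbors. The loss due to decentralized epidemic management has been studied as a game in \cite{desilva}, where it stems from selfish incentives. Here it stems from missing data.

Independence-type numbers are known to measure the value of side information in games \cite{grimsman} and in bandit problems with feedback graphs \cite{alon,lykouris}. Our counting lemma (Lemma~\ref{lem:count}) adapts the greedy deletion and layering arguments of \cite{alon,lykouris} to weighted observations accumulated over a switching graph. To our knowledge, its consequences for epidemics are new.

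\subsection*{Paper Contributions}
We call the infection summed over agents and time the \emph{burden}. Under the bounds on degrees, infectivity and sampling stated in Section~\ref{sec:prob}, we prove the following.
\begin{enumerate}
\item[i)] Below a sampling threshold, the burden of the distributed law has a bound that is linear in the \emph{switching independence number} $\tau$ and does not involve $n$. The graphs may be directed, and the virus heterogeneous and mutating (Theorem~\ref{thm:upper}).
\item[ii)] For every family of graphs, the ratio of the worst-case small-seed burdens of the two laws tends to exactly $\tau$ as the sampling parameter tends to zero (Theorem~\ref{thm:price}).
\item[iii)] The threshold is sharp. Over all families, the worst-case burden is quadratic in $\tau$ at the threshold and exponential above it, with a base that we determine. Both regimes occur under the hypotheses of \cite{pare} (Theorem~\ref{thm:phase}).
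\item[iv)] On connected undirected networks with $m$ equally weighted contacts per agent, with homogeneous rates and fast enough sampling, every small nonzero seed gives a burden of order $n/m$, however the graph changes (Theorem~\ref{thm:even}).
\end{enumerate}

\subsection*{Paper Outline}
Section~\ref{sec:prob} states the problem and proves the counting lemma. Section~\ref{sec:price} treats the worst case, and Section~\ref{sec:even} treats evenly spread contacts. Examples are in Section~\ref{sec:ex} and open questions in Section~\ref{sec:con}. The two longer proofs are in the Appendix.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$, and $\one[\cdot]$ is an indicator. Graphs are directed and have vertex set $[n]$. A graph is undirected if each arc comes with its reverse, and then $\alpha(G)$ is its independence number. The set $\cN_i(G)$ consists of $i$ and all $j$ such that $(j,i)$ is an arc of $G$.

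\section{Problem Formulation}\label{sec:prob}

Agent $i\in[n]$ has infection level $x_i(k)$, infection rate $\beta_i(k)$ and healing rate $\delta_i(k)$. Given contact weights $A(k)=[a_{ij}(k)]$, put $\bar\beta_{ij}(k)=\beta_i(k)a_{ij}(k)$ and $d_i(k)=\sum_j a_{ij}(k)$. With sampling parameter $h>0$, the controlled model of \cite{pare} is
\begin{align}
x_i(k+1)&=(1-h\delta_i(k))x_i(k)+h(1-x_i(k))\sum_j\bar\beta_{ij}(k)x_j(k),\label{eq:sis}\\
\delta_i(k)&=\max\big\{\delta_i(k-1),\ \min\{\eta_i+\gamma_i(k)d_i(k),\,1/h\}\big\},\label{eq:delta}
\end{align}
where we start from $\delta_i(-1)=0$ and $\gamma_i(0)=0$. The contact graph $G_k$ has an arc $(j,i)$, $j\ne i$, when $a_{ij}(k)>0$. The \emph{distributed law} is
\begin{equation}\label{eq:gamma}
\gamma_i(k+1)=\gamma_i(k)+\sum_{j\in\cN_i(G_k)}x_j(k).
\end{equation}
The \emph{centralized law} sums over all $j\in[n]$ instead. We count $x_i$ once in \eqref{eq:gamma}. Read literally, the formula in \cite{pare} counts it twice when $a_{ii}(k)>0$; our upper bounds hold for that reading too, with the same proofs.

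Fix positive constants $\beta,d,\eta$, and define
\[
b=h\beta d,\qquad r=1-h\eta,\qquad \sigma=\beta-\eta/d,\qquad \bar g=r/(hd).
\]
Throughout we suppose that $\sigma>0$, so that the uncontrolled virus can spread, and that $b<1$, which corresponds to the sampling condition in \cite[Theorems~3 and~4]{pare}. Thus $0<r<1$ and $hd\sigma=b-h\eta$.

\begin{assum}\label{as:1}
We have $x(0)\in[0,1]^n$. For all $i,j,k$, we have $\beta_i(k)\ge0$, $a_{ij}(k)\ge0$ and $h\sum_j\bar\beta_{ij}(k)\le1$.~$\blacksquare$
\end{assum}
\begin{assum}\label{as:2}
For all $i,k$, we have $\eta_i\ge\eta$, $d_i(k)\ge d$ and $\sum_j\bar\beta_{ji}(k)\le\beta d$.~$\blacksquare$
\end{assum}

Assumption~\ref{as:1} keeps $x(k)$ in $[0,1]^n$. Under Assumption~\ref{as:2}, an agent with $\gamma_i>\sigma$ heals faster than it transmits, and an agent with $\gamma_i\ge\bar g$ has the maximal healing rate $1/h$.

An \emph{instance} is a choice of $x(0)$, $\eta_i$, $\beta_i(k)$ and $A(k)$ satisfying both assumptions. It is \emph{regular} if $\beta_i(k)=\beta$, $\eta_i=\eta$ and $A(k)=dP(k)$, with each $P(k)$ symmetric, stochastic and positive on the diagonal. Regular instances with connected graphs meet the hypotheses of \cite[Theorems~3 and~4]{pare}. The total infection and the \emph{burden} are
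\[
S(k)=\sum_i x_i(k),\qquad J=\sum_{k\ge0}S(k).
\]
For a nonempty family $\cG$ of graphs, let
\[
\Jd(\cG)=\lim_{\epsilon\downarrow0}\ \sup\{J:\ S(0)\le\epsilon,\ G_k\in\cG\text{ for all }k\},
\]
where the supremum is over instances run with the distributed law. Define $\Jc(\cG)$ in the same way for the centralized law. Our questions are:
\begin{enumerate}
\item[(i)] What is the \emph{price of decentralization} $\Jd(\cG)/\Jc(\cG)$, and how does sampling affect it?
\item[(ii)] Is a comparable price paid on ordinary networks, or only under adversarial weights?
\end{enumerate}

\subsection*{Preliminaries}
\begin{defn}
A sequence of agents $i_1,\dots,i_t$ is \emph{unwarned} for $\cG$ if there are $H_1,\dots,H_t\in\cG$ such that
\[
i_p\notin\cN_{i_q}(H_p)\quad\text{whenever }p<q.
\]
The \emph{switching independence number} $\tau(\cG)$ is the greatest length of such a sequence.
\end{defn}

Thus $i_p$ can have an outbreak while the graph is $H_p$ without any later agent of the sequence seeing it. The agents are distinct, so $\tau(\cG)\le n$. For a single graph, the condition forbids arcs from earlier to later agents. Hence $\tau(\{G\})$ is the largest order of an induced acyclic subgraph, which is $\alpha(G)$ if $G$ is undirected. Splitting a sequence according to the value of $H_p$ gives
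\begin{equation}\label{eq:tau}
\max_{G\in\cG}\tau(\{G\})\le\tau(\cG)\le\sum_{G\in\cG}\tau(\{G\}).
\end{equation}

\begin{lem}\label{lem:count}
Let $x(k)$ be any nonnegative vectors, let $G_k\in\cG$ and $\tau=\tau(\cG)$, and define $\gamma_i$ by \eqref{eq:gamma}. For all $g\ge0$ and $L>0$,
\begin{align}
\sum_k\sum_i x_i(k)\one[\gamma_i(k+1)\le g]&\le\tau g,\label{eq:countA}\\
\sum_k\min\Big\{L,\ \sum_i x_i(k)\one[\gamma_i(k)\le g]\Big\}&\le\tau(g+L).\label{eq:countB}
\end{align}
$\blacksquare$
\end{lem}
\textit{Proof:} It suffices to treat a finite horizon. Take the pairs $(i,k)$ with $\gamma_i(k+1)\le g$, and give each the weight $x_i(k)$. While pairs remain, choose a remaining $(i,k)$ with $k$ largest, and delete all $(j,l)$ with $l\le k$ and $j\in\cN_i(G_l)$. This deletes $(i,k)$ itself, and removes weight at most $\gamma_i(k+1)\le g$.

List the chosen pairs in reverse order of choice as $(i_1,k_1),\dots,(i_t,k_t)$. If $p<q$, then $k_p\le k_q$ and $(i_p,k_p)$ survived the deletion made for $(i_q,k_q)$. Therefore $i_p\notin\cN_{i_q}(G_{k_p})$. It follows that $t\le\tau$, which proves \eqref{eq:countA}.

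For \eqref{eq:countB}, take the pairs with $\gamma_i(k)\le g$. At each time where their total weight exceeds $L$, scale it down to $L$. On choosing $(i,k)$, delete all pairs at time $k$, and all $(j,l)$ with $l<k$ and $j\in\cN_i(G_l)$. Each round removes weight at most $L+g$, and the chosen agents again form an unwarned sequence.~$\square$

\section{Worst-Case Analysis}\label{sec:price}
This section answers Question~(i). We bound the burden, show that the bound is asymptotically attained for every family of graphs, and then examine coarse sampling.

\subsection{A bound independent of the population size}
Define
\[
R_h=b(1+r)=h\beta d\,(2-h\eta).
\]
\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $G_k\in\cG$ for all $k$ and $\tau=\tau(\cG)$. If $R_h<1$, then the interval $(\sigma/(1-b),\bar g]$ is nonempty, and for every $g$ in it the distributed law satisfies
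\begin{equation}\label{eq:upper}
J\le\frac{\tau g^2/2+\big(g+1/(hd)\big)S(0)}{(1-b)g-\sigma}.
\end{equation}
In particular, if $b\le1/3$, then
\begin{equation}\label{eq:upper2}
J\le\frac{2\sigma\tau}{(1-b)^2}+\Big(3+\frac1{hd\sigma}\Big)S(0).
\end{equation}
The centralized law satisfies the same bounds with $\tau=1$.~$\blacksquare$
\end{thm}
In words, apart from a term proportional to the seed, the population pays for at most $\tau$ outbreaks. The proof has to bridge a delay: \eqref{eq:countA} involves $\gamma_i(k+1)$, whereas healing at time $k$ is set by $\gamma_i(k)$. We do this by giving extra weight to infection held by agents who have seen little.

\textit{Proof:} The inequality $\sigma/(1-b)<\bar g$ reads $b+r-1<r(1-b)$, which is $R_h<1$. Let
\begin{equation}\label{eq:q}
q(\gamma)=h\big(\eta+d\min\{\gamma,g\}\big),\qquad u_i(k)=h\sum_j\bar\beta_{ij}(k)x_j(k).
\end{equation}
Since $g\le\bar g$, we have $q\le1$, and so $h\delta_i(k)\ge q(\gamma_i(k))$. Hence
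\begin{equation}\label{eq:step}
x_i(k+1)\le\big(1-q(\gamma_i(k))\big)x_i(k)+u_i(k),\qquad \sum_iu_i(k)\le bS(k).
\end{equation}
Put $w(\gamma)=1+hd(g-\gamma)_+$ and $W(k)=\sum_iw(\gamma_i(k))x_i(k)$. Write $w_i,q_i$ for the values at $\gamma_i(k)$, and $w_i',q_i'$ for those at $\gamma_i(k+1)$. Because $w\ge1$ and $w+q$ is constant,
\[
w_i'(1-q_i)\le w_i'-q_i=w_i-q_i'.
\]
Using \eqref{eq:step} and $w\le1+hdg$, we obtain
\begin{align*}
W(k+1)-W(k)&\le\sum_i\big[(1+hdg)b-q_i'\big]x_i(k)\\
&=-hd\big[(1-b)g-\sigma\big]S(k)+hd\sum_i\big(g-\gamma_i(k+1)\big)_+x_i(k).
\end{align*}
Now $(g-\gamma)_+=\int_0^g\one[\gamma\le s]\,ds$. By \eqref{eq:countA},
\[
\sum_k\sum_i\big(g-\gamma_i(k+1)\big)_+x_i(k)\le\int_0^g\tau s\,ds=\tau g^2/2.
\]
Summing over $k$, with $W\ge0$ and $W(0)=(1+hdg)S(0)$, gives \eqref{eq:upper}.

If $b\le1/3$, the choice $g=2\sigma/(1-b)$ is allowed, since $hdg\le2br/(1-b)\le r$. It yields \eqref{eq:upper2}. Finally, we have not used any relation between the graph in \eqref{eq:gamma} and the weights. The centralized law is \eqref{eq:gamma} with the complete graph, for which $\tau=1$.~$\square$

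Theorem~\ref{thm:upper} also bounds the expected burden of the stochastic epidemic. There $x_i(k)\in\{0,1\}$ and, given the past, an infected agent recovers with probability $h\delta_i(k)$, while a healthy one is infected with probability at most $u_i(k)$. Indeed, \eqref{eq:step} holds in conditional expectation, $\gamma_i(k+1)$ is known at time $k$, and Lemma~\ref{lem:count} holds on every sample path.

For homogeneous spread over undirected graphs, linearity in $\tau$ needs no lower bound on the degrees.
\begin{prop}
Let Assumption~\ref{as:1} hold, with $G_k\in\cG$ and $b<1/2$. In place of Assumption~\ref{as:2}, suppose that $\eta_i\ge\eta$, $\beta_i(k)=\beta(k)\le\beta$, $A(k)$ is symmetric and $d_i(k)\le d$. With $\kappa=b/(1-b)$, the distributed law satisfies
\[
J\le\frac{(1+\kappa)\big(\kappa\beta\,\tau(\cG)+S(0)\big)}{\min\{h\eta,1-\kappa\}}.\qquad\blacksquare
\]
\end{prop}
\textit{Proof:} Take $g=(1+\kappa)\beta$, and define $W$ using $w(\gamma)=1+\kappa\one[\gamma\le g]$. Then $W(k+1)-W(k)\le\sum_ic_ix_i(k)$, where
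\[
c_i=hgd_i(k)+w_i'(1-h\delta_i(k))-w_i,\qquad hgd_i(k)\le\kappa.
\]
If $\gamma_i(k+1)\le g$, then $c_i\le\kappa-h\eta$. If $\gamma_i(k)\le g<\gamma_i(k+1)$, then $c_i\le-h\eta$. If $\gamma_i(k)>g$, then \eqref{eq:delta} gives $c_i\le\max\{-h\eta,\kappa-1\}$. Sum over $k$ and apply \eqref{eq:countA}.~$\square$

\subsection{The price of decentralization}
\begin{thm}\label{thm:price}
For every nonempty family $\cG$,
\begin{equation}\label{eq:lower}
\Jd(\cG)\ge\frac{2\sigma\,\tau(\cG)}{1+b\sigma},\qquad \Jc(\cG)\ge\frac{2\sigma}{1+b\sigma}.
\end{equation}
If the graphs are undirected, this remains true when only regular instances are allowed. For $b\le1/3$,
\[
\frac{(1-b)^2}{1+b\sigma}\,\tau(\cG)\le\frac{\Jd(\cG)}{\Jc(\cG)}\le\frac{1+b\sigma}{(1-b)^2}\,\tau(\cG).
\]
Consequently, for fixed $\beta,d,\eta$,
\[
\lim_{h\downarrow0}\frac{\Jd(\cG)}{\Jc(\cG)}=\tau(\cG),
\]
with a relative error $O(h)$ that is uniform in $n$ and $\cG$.~$\blacksquare$
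\end{thm}
In words, under fast sampling a central operator spends $2\sigma$ units of infection to find adequate healing rates. Agents who see only their contacts may have to spend that amount $\tau(\cG)$ times, and no more.

\textit{Proof:} See Appendix.~$\square$

The instances behind \eqref{eq:lower} consist of weakly coupled subpopulations. Their weights change arbitrarily little from step to step, and their graph switches can be placed arbitrarily far apart. Slow variation of the network therefore does not lower the price.

\subsection{A threshold in the sampling parameter}
An agent who is infected without warning transmits for two steps before its own data can cure it. The quantity $R_h=b+br$ is the reproduction number of those two steps. To see its effect, fix $\beta,d,\eta,h$ and let
\[
F(t)=\sup\{\Jd(\cG):\tau(\cG)\le t\},\qquad t=1,2,\dots,
\]
where $n$ is unrestricted. Let $\Lambda$ be the positive root of $\Lambda^2=b\Lambda+br$, and put
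\[
\Gamma=\max\{\Lambda,\ b(b+r)\}.
\]
\begin{thm}\label{thm:phase}
There are $c,C>0$, depending only on $\beta,d,\eta,h$, such that for all $t\ge1$:
\begin{enumerate}
\item[i)] if $R_h<1$, then $ct\le F(t)\le Ct$;
\item[ii)] if $R_h=1$, then $ct^2\le F(t)\le Ct^2$;
\item[iii)] if $R_h>1$, then $\Gamma>1$ and $c\,\Gamma^t\le F(t)\le Ct^3\,\Gamma^t$.
\end{enumerate}
The lower bounds hold already for regular instances whose graph is connected and constant in time, with only the weights varying.~$\blacksquare$
\end{thm}
In words, the condition $b<1$ guarantees eradication, but a burden proportional to $\tau$ is guaranteed only when $R_h<1$. The proof also shows that $\Jc(\cG)$ is bounded independently of $n$ and $\cG$ in all three regimes. By \eqref{eq:lower}, the worst-case price of decentralization therefore has the same three orders of growth.

\textit{Proof:} See Appendix.~$\square$

\section{Evenly Spread Contacts}\label{sec:even}
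We turn to Question~(ii). If no single contact is strong, an agent cannot receive much infection without observing much more. This gives an upper bound that does not involve $\tau$. The matching lower bound holds for every nonzero seed and every admissible sequence of graphs.

\begin{thm}\label{thm:even}
Consider an instance under the distributed law, and let $R_0=\beta d/\eta$.
\begin{enumerate}
\item[i)] If $\bar\beta_{ij}(k)\le\beta d/m$ for all $i,j,k$, then for every $z\in(R_0,1/(h\eta)]$,
\[
J\le\frac{z\ln z-z+1}{z-R_0}\,\frac{\beta n}{m}+\frac{z}{z-R_0}\,\frac{S(0)}{h\eta}.
\]
\item[ii)] If the instance is regular, $b<1/2$, every $G_k$ is connected, $|\cN_i(G_k)|\le m$ for all $i,k$, and $x(0)\ne0$, then
\[
J\ge(1-b)(1-2b)\,\frac{\sigma n}{m}.\qquad\blacksquare
\]
\end{enumerate}
\end{thm}
For $b<1/2$, both parts apply to a regular instance with connected graphs in which each row of $P(k)$ has $m$ entries equal to $1/m$. Every seed with $0<S(0)\le1$ then has a burden of order $n/m$, while the centralized burden is $O(1)$ by Theorem~\ref{thm:upper}. For bounded $m$, the distributed law thus eradicates the virus only after a burden proportional to the population.

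\textit{Proof:} i) Use \eqref{eq:q} and \eqref{eq:step} with $g=\eta(z-1)/d\le\bar g$, so that $q(g)=h\eta z$. Let $W(k)=\sum_ix_i(k)/q(\gamma_i(k))$ and $f(\gamma)=1/q(\gamma)-1/q(g)$. Since $q$ is nondecreasing,
\[
W(k+1)-W(k)\le-(1-R_0/z)S(k)+\sum_iu_i(k)f(\gamma_i(k+1)).
\]
The hypothesis gives $u_i(k)\le(b/m)(\gamma_i(k+1)-\gamma_i(k))$. The function $f$ is nonincreasing and vanishes beyond $g$. Therefore, for each $i$,
\[
\sum_ku_i(k)f(\gamma_i(k+1))\le\frac bm\int_0^gf(\gamma)\,d\gamma=\frac\beta m\Big(\ln z-1+\frac1z\Big).
\]
Summing over $k$ and using $W(0)=S(0)/(h\eta)$ proves i).

ii) We may suppose that $J<\infty$. Then $x(k)\to0$, and the limits $\gamma_i^*=\lim_k\gamma_i(k)$ satisfy $\sum_i\gamma_i^*\le mJ$. Since $\delta_i(0)=\eta$, we have $x(1)\ne0$. For $k\ge1$, \eqref{eq:sis} gives $x_i(k)\le\max\{r,b\}<1$. Hence the support of $x(k+1)$ contains that of $x(k)$ together with its neighbors in $G_k$. By connectedness, all entries of $x(k)$ are positive for $k\ge n$.

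We use a logarithmic Lyapunov function, as is customary in persistence theory \cite{hofbauer}, restricted to the set $U=\{i:\gamma_i^*\le\beta+\sigma\}$. For $i\in U$ and a fixed $k\ge n$, put
\[
r_i=r-hd\gamma_i^*\in[1-2b,1],\qquad p_i=\sum_{j\in U}P_{ij}(k),\qquad s_i=1-bp_i\in[1-b,1].
\]
Then $x_i(k+1)\ge(1-x_i(k))\big(r_ix_i(k)+b\sum_{j\in U}P_{ij}(k)x_j(k)\big)$. Concavity of the logarithm gives
\[
\ln x_i(k+1)\ge\ln(1-x_i(k))+s_i\ln\frac{r_ix_i(k)}{s_i}+b\sum_{j\in U}P_{ij}(k)\ln x_j(k).
\]
Sum over $i\in U$. By symmetry of $P(k)$, the coefficient of $\ln x_j(k)$ is $s_j+bp_j=1$. Moreover, $r_i-s_i=hd[\sigma-\gamma_i^*-\beta(1-p_i)]$, so
\[
s_i\ln\frac{r_i}{s_i}\ge\frac{s_i}{r_i}(r_i-s_i)\ge hd\Big[(1-b)\sigma-\frac{\gamma_i^*+\beta(1-p_i)}{1-2b}\Big].
\]
Also $\sum_{i\in U}(1-p_i)\le n-|U|$. With $\theta=(1-b)(1-2b)$, the increment of $\sum_{i\in U}\ln x_i(k)$ is therefore at least
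\[
\frac{hd}{1-2b}\Big[\theta\sigma|U|-\sum_{i\in U}\gamma_i^*-\beta(n-|U|)\Big]-o(1)\qquad(k\to\infty).
\]
The sum of logarithms is never positive, so the bracket, which does not depend on $k$, is at most zero. It follows that
\[
\theta\sigma n\le\sum_{i\in U}\gamma_i^*+(\beta+\sigma)(n-|U|)\le\sum_i\gamma_i^*\le mJ.\qquad\square
\]

\section{Examples}\label{sec:ex}
\emph{Switching can remove the benefit of dense contacts.} Let $n\ge3$. For $p\in[n-1]$, let $H_p$ consist of a clique on $[n]\setminus\{p\}$ and the edge $\{p,n\}$. Each $H_p$ is connected and has independence number two, so its fast-sampling price is two. For the family of all the $H_p$, however, the sequence $1,\dots,n-1$ is unwarned. Agent $n$ is always adjacent to everyone, so $\tau=n-1$, and the price is $n-1$. By \eqref{eq:tau}, such a gap requires at least $(n-1)/2$ different graphs.

\emph{Evenly spread contacts.} Let $R_0=2$ and $b<1/2$, and suppose that both parts of Theorem~\ref{thm:even} apply. Taking $z=7/2$ gives
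\[
0.5\,(1-3b)\frac{\beta n}m\le J\le1.26\,\frac{\beta n}m+\frac{7S(0)}{3h\eta}.
\]
If each agent meets a fixed fraction of the population, the burden of a bounded seed stays bounded as $n$ grows. This suggests an explanation for the small gap in the simulation of \cite{pare}, where the agents share a bounded square.

\emph{Coarse sampling.} For $R_0=2$, the threshold $R_h=1$ lies at $b=2-\sqrt2\approx0.586$. At $b=0.8$ we have $r=0.6$ and $\Gamma=1.2$. The worst-case burden then grows like $1.2^\tau$, up to a polynomial factor.

\section{Conclusion}\label{sec:con}
We compared the cumulative infection under the two data-driven laws of \cite{pare}. For small seeds and fast sampling, the ratio of the worst cases tends to the switching independence number. Proportionality to this number fails exactly when the two-step reproduction number $R_h$ reaches one. On connected regular instances with $m$ equal contacts and $b<1/2$, every small nonzero seed causes a burden of order $n/m$.

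The lower bounds in Theorem~\ref{thm:phase} ii) and iii) use time-varying weights, and we do not know whether superlinear growth can occur with constant weights. All our lower bounds concern the deterministic model, in which an arbitrarily small infection can grow. It would be interesting to determine when the distributed law contains the stochastic epidemic at a burden independent of $n$.

\section*{Appendix}
For the lower bounds it is convenient to allow contacts of weight zero. A \emph{relaxed instance} has $\beta_i(k)=\beta$, $\eta_i=\eta$ and $A(k)=dP(k)$, with $P(k)$ symmetric and stochastic. It comes with prescribed graphs $G_k$, which contain the off-diagonal support of $P(k)$ and are used in \eqref{eq:gamma}. In a relaxed instance, $\delta_i(k)=\min\{\eta+d\gamma_i(k),1/h\}$.

\begin{lem}\label{lem:relax}
If a relaxed instance has burden greater than $J'$, then so does some instance with the same initial state and graphs. If the graphs are undirected, that instance can be taken regular.~$\blacksquare$
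\end{lem}
\textit{Proof:} In the undirected case, replace $P(k)$ by $(1-\zeta)P(k)+\zeta(I-\mathcal L_k/n)$, where $\mathcal L_k$ is the Laplacian of $G_k$. In general, add $\zeta$ to the weight of every arc of $G_k$, and use the infection rate $\beta d/(d+\zeta n)$. For $0<\zeta<1$, either change produces an instance whose contact graphs are exactly the $G_k$. With these graphs fixed, every partial sum of the burden is continuous at $\zeta=0$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:price}:}
We begin with a single outbreak. Let $c_i(k)=\sum_{l<k}x_i(l)$.
\begin{lem}\label{lem:one}
In a relaxed instance with $P(k)=I$ for all $k$, under either law, let $x_i(0)=\xi\in(0,1)$. Then $c_i(\infty)<\infty$ and $\gamma_i(\infty)>\sigma$. If also $\gamma_i(k)\le c_i(k)+e$ for all $k$, then
\[
c_i(\infty)\ge\frac{2(\sigma-e-\beta\xi)}{1+b\sigma}.\qquad\blacksquare
\]
\end{lem}
\textit{Proof:} Drop the index $i$. From \eqref{eq:sis},
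\begin{equation}\label{eq:scalar}
hd\big[\sigma-\gamma(k)-\beta x(k)\big]x(k)\le x(k+1)-x(k)\le hd\sigma x(k).
\end{equation}
If $c(k)\to\infty$, then $\gamma(k)\ge c(k)$ eventually exceeds $\bar g$. After that $x(k+1)\le bx(k)$, a contradiction. So $x$ is summable. If $\gamma(\infty)\le\sigma$, then $x(k+1)\ge(1-bx(k))x(k)$. By summability, $x(k)$ would stay bounded away from zero, again a contradiction.

The upper inequality in \eqref{eq:scalar} gives $\beta x(k)\le\beta\xi+b\sigma c(k)$. Insert this and $\gamma\le c+e$ into the lower inequality, and sum over $k$. Since $\sum_kc(k)x(k)\le c(\infty)^2/2$,
\[
-\xi\ge hd\,c(\infty)\big[\sigma-e-\beta\xi-(1+b\sigma)c(\infty)/2\big].
\]
The bracket is therefore negative.~$\square$

Put $J_1=2\sigma/(1+b\sigma)$. Seeding one agent and applying Lemmas~\ref{lem:relax} and~\ref{lem:one} gives $\Jc(\cG)\ge J_1$.

For the distributed law, let $i_1,\dots,i_\tau$ be unwarned, with graphs $H_1,\dots,H_\tau$. We prove the following by induction on $p\in\{0,\dots,\tau\}$. For every $\epsilon\in(0,1)$ there is a relaxed instance with $P(k)=I$, graphs in $\cG$ and initial support $\{i_1,\dots,i_p\}$, such that
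\[
S(0)<\epsilon,\qquad J>pJ_1-\epsilon,\qquad \gamma_{i_q}(\infty)<\epsilon\quad\text{for all }q>p.
\]
For $p=0$, take $x(0)=0$. Now take such an instance for some $p<\tau$. By Lemma~\ref{lem:one}, there is $\nu>0$ with $\gamma_{i_s}(\infty)>\sigma+\nu$ for all $s\le p$. Put $\omega=\max\{b,1-hd\nu\}<1$. For all large $K$,
\begin{gather*}
\gamma_{i_s}(K)>\sigma+\nu\ \ (s\le p),\qquad \gamma_{i_q}(K)<\epsilon\ \ (q>p),\\
\sum_{s\le p}x_{i_s}(K)<(1-\omega)\epsilon,\qquad \sum_{s\le p}c_{i_s}(K)>pJ_1-\epsilon.
\end{gather*}
Fix such a $K$. By continuity, these strict inequalities persist if $i_{p+1}$ is given a sufficiently small initial level $\xi\in(0,\epsilon)$. Do so, and set $G_k=H_{p+1}$ for all $k\ge K$.

For $s\le p$ and $k\ge K$ we have $x_{i_s}(k+1)\le\omega x_{i_s}(k)$, whatever the graphs. These agents thus contribute less than $\epsilon$ in total from time $K$ on. Unseeded agents stay healthy, so $\gamma_{i_{p+1}}(k)\le c_{i_{p+1}}(k)+2\epsilon$ for all $k$. Lemma~\ref{lem:one} now yields
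\[
J>(p+1)J_1-(5+2\beta)\epsilon.
\]
For $q>p+1$, agent $i_q$ does not observe $i_{p+1}$ in $H_{p+1}$, so $\gamma_{i_q}(\infty)<2\epsilon$. Also $S(0)<2\epsilon$. As $\epsilon$ is arbitrary, the induction is complete.

The case $p=\tau$ and Lemma~\ref{lem:relax} prove \eqref{eq:lower}. The remaining claims follow by combining \eqref{eq:lower} with \eqref{eq:upper2}.~$\square$

\subsection*{Proof of Theorem~\ref{thm:phase}:}
Part i) follows from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:price} applied to a star with $t$ leaves. Suppose that $R_h\ge1$. If $R_h=1$, then $\Lambda=1$ and $b(b+r)<1$, so $\Gamma=1$. If $R_h>1$, then $\Gamma\ge\Lambda>1$.

\emph{Upper bounds.} Take an instance with graphs in $\cG$, where $\tau(\cG)\le t$. Define
\[
Y(k)=\sum_ix_i(k)\one[\gamma_i(k)\le\bar g],\qquad Z(k)=\sum_ix_i(k)\one[\gamma_i(k+1)\le\bar g],
\]
and set $S(-1)=0$ and $Z(-1)=S(0)$. Agents with $\gamma_i>\bar g$ retain none of their infection, and the new infection in a step is at most $bS(k)$. Hence
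\begin{equation}\label{eq:SY}
S(k+1)\le bS(k)+rY(k),\qquad Y(k)\le bS(k-1)+Z(k-1).
\end{equation}
Fix $L>0$. Call $k$ \emph{heavy} if $Y(k)>L$, and \emph{light} otherwise. By \eqref{eq:countB}, the number $\ell$ of heavy times is at most $t(1+\bar g/L)$, and the sum of $Y(k)$ over light times is at most $t(\bar g+L)$.

Let $e(k)=Z(k-1)$ for heavy $k$, and $e(k)=Y(k)$ for light $k$. By \eqref{eq:SY} and \eqref{eq:countA},
\[
S(k+1)\le bS(k)+brS(k-1)\one[k\text{ heavy}]+e(k),\qquad \sum_ke(k)\le S(0)+t(2\bar g+L).
\]
Consider
\[
\Phi(k)=\max\big\{S(k),\ b\big(S(k)+rS(k-1)\big)/\Gamma\big\},\qquad \Phi(0)=S(0).
\]
If $k$ is light, then $S(k+1)\le b\Phi(k)+e(k)$. Since $b(b+r)\le\Gamma$ and $b\le\Gamma$, this gives $\Phi(k+1)\le\Phi(k)+e(k)$. If $k$ is heavy, then $S(k+1)\le\Gamma\Phi(k)+e(k)$. Since $b\Gamma+br\le\Gamma^2$, this gives $\Phi(k+1)\le\Gamma\Phi(k)+e(k)$. Therefore
\[
\sup_kS(k)\le\Gamma^\ell\big(2S(0)+t(2\bar g+L)\big).
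\]
Summing the first inequality in \eqref{eq:SY}, and using $Y\le S$ at heavy times,
\[
(1-b)J\le S(0)+t(\bar g+L)+\ell\,\Gamma^\ell\big(2S(0)+t(2\bar g+L)\big).
\]
For $R_h=1$, choose $L=\bar g$. Then $\ell\le2t$, and $F(t)=O(t^2)$. For $R_h>1$, choose $L=t\bar g$. Then $\ell\le t+1$, and $F(t)=O(t^3\Gamma^t)$. The same estimates with $t=1$ apply to the centralized law.

\emph{Lower bounds: the graph.} By Lemma~\ref{lem:relax}, it suffices to construct relaxed instances. Since $F(t)\ge J_1$, it also suffices to treat large $t$. Fix integers $s\ge1$ and $T\ge2$, and a large integer $M$.

The agents form layers $V_0,\dots,V_T$. Layer $V_0$ is a disjoint union of $s$ cliques of size $M$. Each later layer is a single clique, and each of its agents is joined to one \emph{parent} in an earlier layer, as specified below. The parents of $V_1$ are given by a bijection onto $V_0$. There are no other edges. This graph $G$ is connected and is covered by $s+T$ cliques, so $\alpha(G)\le s+T$.

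\emph{Growing the seed.} Give all agents of $V_0$ the same small positive level, leave the others healthy, and use $P(k)=I$. Let $y(k)$ be the total infection in one clique of $V_0$, and let $\gamma(k)=\sum_{l<k}y(l)$ be the common gain of its agents. Put $y_0=hd\sigma^2/8$, and suppose that $y(0)<y_0$ and $M\ge4\beta y_0/\sigma$.

The inequality $\gamma(k)\le2y(k)/(hd\sigma)$ holds at $k=0$. If it holds at $k$ and $y(k)<y_0$, then $\gamma(k)\le\sigma/4$ and $\beta y(k)/M\le\sigma/4$. By \eqref{eq:scalar}, $y(k+1)\ge(1+hd\sigma/2)y(k)$, so the inequality holds at $k+1$. Thus there is a first time $K$ with $y(K)\ge y_0$. Since $y$ at most doubles in a step,
\[
\sum_{l\le K}y(l)=\gamma(K-1)+y(K-1)+y(K)\le\sigma/4+3y_0.
\]

\emph{Passing on the infection.} To \emph{expose} $V_p$ at time $k$ means to let $P(k)$ be the permutation matrix that swaps each agent of $V_p$ with its parent and fixes all others. Each layer $V_p$, $p\ge1$, will be exposed once, in order, between times $K$ and $K+2T-2$. At all other times $P(k)=I$. A layer is healthy up to and including its exposure time. One step later, each of its agents has $b$ times the level its parent had at exposure. Denote the total infection of $V_p$ at that moment by $U_p$.

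The largest infection level at most doubles in a step. Hence every agent's cumulative infection through time $K+2T$ is $O(1/M)$, with a constant that depends on $T$ but not on the seed. Before it is first infected, an agent in a layer $V_p$, $p\ge1$, has observed no infected agent other than its parent. Its gain is then $O(1/M)$, and so $1-h\delta_i=r-O(1/M)$ in its first infected step. We use two schedules.

\emph{Schedule A.} Expose $V_p$ at time $K+p-1$. Choose the layer sizes so that the parent map is a bijection from $V_2$ onto $V_1$, and from $V_{p+1}$ onto $V_p\cup V_{p-1}$ for $p\ge2$. Agents then meet healthy children in their first two infected steps, so
\[
U_1\ge bsy_0,\qquad U_2=bU_1,\qquad U_{p+1}\ge bU_p+b\big(r-O(1/M)\big)U_{p-1}.
\]
These estimates are uniform in the seed, and $J\ge\sum_pU_p$. Let the seed tend to zero, and then let $M\to\infty$. The limiting recursion gives $U_p\ge b^2sy_0\Lambda^{p-2}$ by induction, since $\Lambda\ge b$. Thus
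\[
F(s+T)\ge b^2sy_0\sum_{p=1}^T\Lambda^{p-2}.
\]
If $R_h=1$, take $s=T=\lfloor t/2\rfloor$ to obtain $F(t)\ge ct^2$. If $R_h>1$, take $s=1$ and $T=t-1$ to obtain $F(t)\ge c\Lambda^t$.

\emph{Schedule B.} Take $s=1$, give every layer $M$ agents, and let the parent map be a bijection from $V_p$ onto $V_{p-1}$. Expose $V_p$ at time $K+2p-2$. Each new layer spends its first infected step with $P=I$, which multiplies its infection by $b+r-O(1/M)$. Hence
\[
U_{p+1}\ge b\big(b+r-O(1/M)\big)U_p.
\]
The same limits, with $T=t-1$, give $F(t)\ge by_0\big(b(b+r)\big)^{t-2}$. Together, the two schedules prove $F(t)\ge c\,\Gamma^t$ when $R_h>1$.~$\square$

\end{document}
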